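# Super-resolution by Kronecker tensor decomposition: obstructions and sharp rank thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a tensor with a short Kronecker tensor decomposition (KTD) can be recovered from regularly downsampled entries. Recovery fails already at rank one if there are only two Kronecker factors, or if the stride is not coprime to the sizes of the two finest factors. Otherwise, for large balanced factors, the samples determine each term of a generic KTD up to a plane wave, and determine a positive KTD uniquely. This holds for all ranks up to $1-o(1)$ times the parameter-counting limit. For factors of fixed size we obtain the same threshold, up to a finite ambiguity, for almost all admissible strides up to $L/\log^9L$, where $L$ is the side length. Thus polylogarithmically many equally spaced samples can suffice. An algebraic recovery algorithm is given for smaller ranks.

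## 1. Introduction

Tensor decompositions describe multidimensional data with few parameters, and so allow missing entries to be inferred. The KTD [1, 2] writes a tensor as a sum of Kronecker products of small tensors, each acting at its own scale. It has been applied to completion in [3]. Ahmadi-Asl, Rezaeian, de Almeida and Liu [4] developed randomized KTD algorithms and also used them for super-resolution, by treating a downsampled image as an incomplete one. Their error analysis concerns fully observed tensors. We ask whether the downsampled entries determine a tensor of low KTD rank at all, and up to what rank.

After the usual rearrangement, this is a completion problem for the canonical polyadic decomposition (CPD), with a sampling pattern defined by congruences. Hamaguchi and Tanigawa [5] obtained sharp identifiability results for random entries at fixed rank. Kahle et al. [6] studied rank-one completion from general patterns. Kanatsoulis et al. [7] and Sørensen and De Lathauwer [8] treated regular patterns by decomposing fully observed parts and joining the results. Coprimality also appears in the work of Fu et al. [9], who combine several images with different pixel sizes and use no prior. To our knowledge, there is no identifiability theorem for the KTD of a single downsampled tensor.

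Let $I$ be the number of entries, $s$ the overall downsampling ratio, and $d$ the number of parameters in one Kronecker product. Counting parameters limits the rank to about $I/(sd)$. Our contributions are the following.

- We identify the block configurations for which super-resolution is impossible (Theorem 1).
- For the other configurations, with large balanced factors, we prove that the counting limit is asymptotically attained, and we find all ambiguities (Theorem 4). With three factors, this exceeds by a factor $s$ the rank at which the fully observed subtensors can be identified separately.
- For many small factors, we prove the same threshold for almost all admissible strides, down to polylogarithmically many samples (Theorem 5).
- We give an algorithm that recovers the terms exactly at smaller ranks (Theorem 6).

Section 2 fixes the notation, and Section 3 describes the obstructions and ambiguities. Section 4 develops the tools for low-rank completion. Section 5 contains the recovery results, and Section 6 concludes.

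## 2. Preliminaries

We consider $N$-th order complex tensors of size $I_1\times\cdots\times I_N$, indexed from zero, and put $I=\prod_nI_n$. A KTD with $R$ terms and $M\ge2$ factors is

$$
\underline{\mathbf X}=\sum_{r=1}^R\underline{\mathbf X}_r,\qquad
\underline{\mathbf X}_r=\underline{\mathbf X}_r^{(M)}\otimes\cdots\otimes\underline{\mathbf X}_r^{(1)}. \tag{1}
$$

Factor $m$ has size $J_1^{(m)}\times\cdots\times J_N^{(m)}$ and index set $D_m$. **We number the factors from finest to coarsest.** Thus an index $i$ corresponds to its digits $(u_1,\dots,u_M)\in D=D_1\times\cdots\times D_M$ through

$$
i_n=\sum_{m=1}^MK_n^{(m)}u_{m,n},\qquad K_n^{(m)}=J_n^{(1)}\cdots J_n^{(m-1)}.
$$

A Kronecker product is then a function $\prod_ma_m(u_m)$ on $D$. It has $d=1+\sum_m(|D_m|-1)$ free parameters.

Downsampling with strides $s_1,\dots,s_N$ retains the entries in

$$
\Omega=\{i:\ s_n\text{ divides }i_n\text{ for all }n\}.
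$$

We assume that $s=\prod_ns_n\ge2$, and that $J_n^{(m)}\ge2$ whenever $s_n>1$. Let $G=\prod_n\mathbb Z/s_n\mathbb Z$ and define $\varphi_m:D_m\to G$ by $\varphi_m(u)=(K_n^{(m)}u_n\bmod s_n)_n$. Then

$$
\Omega=\Big\{u\in D:\ \sum_m\varphi_m(u_m)=0\Big\}.
$$

A *class* of factor $m$ is a nonempty fiber of $\varphi_m$. The symbol $\odot$ denotes the entrywise product, and $e(\theta)=e^{2\pi\sqrt{-1}\,\theta}$.

**Definition 1.** An *alias* is a Kronecker product with no zero entries that equals $1$ on $\Omega$. The aliases form a group $\mathcal A$ under $\odot$. It contains the $s$ *plane waves* $e(\sum_nb_ni_n/s_n)$, $b\in G$.

Multiplying a term by an alias does not change the samples, so the best possible conclusion is the following.

**Definition 2.** Rank $R$ is *recoverable* if $\mathcal A$ is finite and, for generic factors in (1), every sum of at most $R$ Kronecker products with the same samples has the terms $\underline{\mathbf W}_r\odot\underline{\mathbf X}_r$, $r=1,\dots,R$, in some order, with $\underline{\mathbf W}_r\in\mathcal A$.

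Here "generic" means outside a proper algebraic subset. It therefore covers almost all real factors and almost all positive factors.

The entries of an element of a finite group $\mathcal A$ are roots of unity. Hence **at a recoverable rank, almost every KTD with positive factors is the only KTD with at most $R$ terms and nonnegative factors that fits its samples.** If $\mathcal A$ consists of the plane waves and $s$ is odd, the same is true for real factors.

## 3. Downsampling a Kronecker tensor decomposition

**Theorem 1.** Suppose that $M=2$, or that $\gcd(s_n,J_n^{(1)}J_n^{(2)})>1$ for some $n$. Then there is an index $i^*\notin\Omega$ such that, for every $\lambda>0$, some positive alias has the value $\lambda$ at $i^*$. In particular, no rank is recoverable.

*Proof.* Choose $n$ and a prime $p\mid s_n$ such that $M=2$ or $p\mid J_n^{(1)}J_n^{(2)}$. In both cases $i_n\equiv u_{1,n}+J_n^{(1)}u_{2,n}\pmod p$. On $\Omega$, the two summands are therefore both zero or both nonzero modulo $p$. So the Kronecker product

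$$
\lambda^{\mathbf 1[p\,\nmid\, u_{1,n}]}\cdot\lambda^{-\mathbf 1[p\,\nmid\, J_n^{(1)}u_{2,n}]}
$$

equals $1$ on $\Omega$. It equals $\lambda$ at the index with $i_n=1$ and all other coordinates zero. ∎

Thus a rank constraint alone cannot perform super-resolution with two factors, or with even strides and blocks whose sides are powers of two. This does not contradict the experiments in [4], where the iteration also includes smoothing.

With three suitable factors, the ambiguity is as small as possible.

**Lemma 1.** If $M\ge3$ and $\varphi_1,\varphi_2,\varphi_3$ are onto $G$, then every alias is a plane wave.

*Proof.* Let $\prod_mw_m(u_m)$ be an alias. Since $0\in\Omega$, we may normalize so that $w_m(0)=1$ for all $m$. Setting all but two digits to zero gives

$$
w_1(u)\,w_m(u')=1\quad\text{whenever }m\ge2\text{ and }\varphi_1(u)+\varphi_m(u')=0.
$$

Taking $m=2$ shows that $w_1=\chi\circ\varphi_1$ for some function $\chi$ on $G$. It follows that $w_m(u')=1/\chi(-\varphi_m(u'))$ for all $m\ge2$.

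Now take the first three digits in the classes $g+g'$, $-g$ and $-g'$, and the others zero. This gives $\chi(g+g')=\chi(g)\chi(g')$. Hence $\chi$ is a character, $w_m=\chi\circ\varphi_m$ for all $m$, and the alias is a plane wave. ∎

## 4. Identifiability tools for low-rank completion

In this section $\Omega$ may be any subset of $D$. Let $V$ be the $d$-dimensional space of additive functions $\sum_mf_m(u_m)$. Assume that restriction to $\Omega$ is injective on $V$, and regard $V$ as a subspace of $\mathbb C^\Omega$.

The restrictions to $\Omega$ of Kronecker products with no zero entries form a connected algebraic group $H\subset(\mathbb C^*)^\Omega$. Its tangent space at $t$ is $tV$, where products are entrywise. The restriction homomorphism has injective differential, so its kernel $\mathcal A$ is finite. The coordinates on $H$ are distinct monomials in the factor entries, so every Zariski dense subset of $H$ spans $\mathbb C^\Omega$.

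We use the following theorem of Massarenti and Mella, stated for affine cones.

**Theorem 2** ([10, Theorem 1.5]). Let $Y\subset\mathbb C^k$ be an irreducible algebraic cone of dimension $d$ that spans $\mathbb C^k$. Suppose that the tangent spaces at $R+1$ generic points of $Y$ form a direct sum, and that the Gauss map of the projective variety $\mathbb PY$ is generically finite. Then a generic sum of $R$ points of $Y$ has only one such representation, up to order.

The next lemma verifies the first hypothesis. Its proof adapts the stationarity argument of Ådlandsvik [11], which Blomenhofer and Casarotti [12] applied to irreducible representations. Here the acting group is a torus, and the invariant subspaces must be controlled through supports. Laface, Massarenti and Rischter [13] gave a criterion for toric varieties in terms of hyperplane sections. Using the supports of all subspaces is what will give the sharp constant.

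For $W\subset V$, let $\operatorname{supp}W$ be the set of points of $\Omega$ at which some element of $W$ is nonzero.

**Lemma 2.** Suppose that $|\operatorname{supp}W|\ge\kappa\dim W$ for every subspace $W\subset V$. If $R\le\kappa-d$, then $t_1V+\cdots+t_{R+1}V$ is a direct sum for generic $t_1,\dots,t_{R+1}\in H$.

*Proof.* For $t\in H^h$ put $T(t)=t_1V+\cdots+t_hV$. Let $a_h$ be the generic dimension of $T(t)\cap V$. Then $a_h\le a_{h+1}\le d$. Since we may divide all points by $t_{h+1}$, adding one more generic translate raises the dimension of the sum by $d-a_h$. It therefore suffices to prove that $a_R=0$.

*Step 1: A stationary intersection is constant.* Suppose that $a_h=a_{h+1}=a>0$. Adding a generic point to a generic $h$-tuple then leaves $T(t)\cap V$ unchanged. So does replacing one of its points by a new generic point. After $h$ replacements, we see that $T(t)\cap V$ is a fixed subspace $W$ of dimension $a$, for all $t$ in a dense open set $U\subset H^h$.

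*Step 2: It forces a coordinate subspace.* Fix $t\in U$. For generic $g\in H$ we have $g^{-1}t\in U$, and hence $gW\subset T(t)$. These $g$ span $\mathbb C^\Omega$. Therefore

$$
\mathbb C^S\subset T(t),\qquad S=\operatorname{supp}W.
$$

In particular, $V\cap\mathbb C^S=W$.

*Step 3: Counting dimensions.* Let a bar denote restriction to $\Omega\setminus S$, so that $\dim\overline V=d-a$. If $v\in V$ and $\overline v\in\overline{T(t)}$, then $v\in T(t)+\mathbb C^S=T(t)$. Thus $v\in W$ and $\overline v=0$.

By translation and symmetry, each of $h+1$ generic translates of $\overline V$ meets the sum of the others trivially. These translates therefore form a direct sum, and so do any $h$ of them. For generic $t$ we obtain

$$
|S|+h(d-a)=\dim T(t)\le hd.
$$

Hence $\kappa a\le|S|\le ha$, that is, $h\ge\kappa$.

*Step 4: Conclusion.* We have shown that $a_h>0$ and $h<\kappa$ imply $a_{h+1}\ge a_h+1$. If $a_R>0$, we can apply this for $h=R,\dots,R+d-1$. This gives $a_{R+d}\ge d+1$, which is impossible. ∎

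The same lemma makes the counting limit rigorous.

**Corollary 1.** Suppose that $|\Omega|+d^2\le I$ and $Rd>|\Omega|$. Then a generic KTD with $R$ terms shares its samples with infinitely many other tensors having such a KTD. This also holds with real or with positive factors.

*Proof.* The space $V$ is invariant under permutations of each $D_m$, and these act transitively on $D$. The orthogonal projector onto $V$ in $\mathbb C^D$ therefore has constant diagonal $d/I$. Equivalently,

$$
|f(u)|^2\le d\,\|f\|^2\quad(f\in V,\ u\in D),\qquad \|f\|^2:=\frac1I\sum_D|f|^2. \tag{2}
$$

The projector onto a subspace $W\subset V$ has trace $\dim W$ and diagonal entries at most $d/I$. So Lemma 2 applies to the full grid $D$ with $\kappa=I/d$.

Since $\lfloor|\Omega|/d\rfloor\le I/d-d$, the Jacobian of (1) has generic rank at least $(\lfloor|\Omega|/d\rfloor+1)d>|\Omega|$. The Jacobian of the samples has rank at most $|\Omega|$. By the constant rank theorem, the factors with the given samples form a manifold near a generic point, and the full tensor is not constant on it. The argument works over both $\mathbb R$ and $\mathbb C$. ∎

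## 5. Recovery from regular samples

### 5.1. A criterion in terms of character sums

For a character $\chi$ of $G$, put

$$
\mu_m(\chi)=\frac1{|D_m|}\sum_{u\in D_m}\chi(\varphi_m(u)),\qquad
\delta_k=\max_{|A|=k}\ \sum_{\chi\ne1}\ \prod_{m\notin A}|\mu_m(\chi)|,
$$

where $A\subset\{1,\dots,M\}$. The number $\delta_k$ controls how far any $k$ digits of a sampled index are from being independent and uniform. It is nondecreasing in $k$.

**Theorem 3.** Let $M\ge3$, and assume one of the following:

- (a) every class of factors $1$ and $2$ has at least two elements;
- (b) $M\delta_3<1$.

Then rank $R\ge1$ is recoverable whenever

$$
R\le(1-M\delta_2)\frac{I}{sd}-d. \tag{3}
$$

*Proof.* Condition (3) implies that $M\delta_2<1$.

*Step 1: Sampling nearly preserves additive functions.* Write $f\in V$ as $\sum_mf_m(u_m)$, where $f_m$ has mean zero for $m\ge2$. Then $\|f\|^2=\sum_m\|f_m\|^2$. We have $\mathbf 1_\Omega=s^{-1}\sum_\chi\prod_j\chi(\varphi_j(u_j))$, so

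$$
\frac sI\sum_\Omega|f|^2-\|f\|^2=\sum_{m,m'}\sum_{\chi\ne1}\mathbb E\Big[f_m\overline{f_{m'}}\prod_j\chi(\varphi_j(u_j))\Big],
$$

where $u$ is uniform on $D$. By independence and Cauchy–Schwarz, each expectation has modulus at most $\|f_m\|\|f_{m'}\|\prod_{j\notin\{m,m'\}}|\mu_j(\chi)|$. Consequently

$$
\Big|\frac sI\sum_\Omega|f|^2-\|f\|^2\Big|\le\delta_2\Big(\sum_m\|f_m\|\Big)^2\le M\delta_2\|f\|^2. \tag{4}
$$

In particular, restriction to $\Omega$ is injective on $V$, and $\mathcal A$ is finite.

The same expansion gives two further facts. First, every pair $(u_1,u_2)$ occurs in $\Omega$, because $\delta_2<1$. Second, (4) holds on each slice $\{u_m=c\}$ for additive functions of the remaining digits, with $\delta_3$ in place of $\delta_2$ and $I/|D_m|$ in place of $I$.

*Step 2: The tangent spaces are independent.* Put $\kappa=(1-M\delta_2)I/(sd)$. By (2) and (4),

$$
|f(u)|^2\le\kappa^{-1}\sum_\Omega|f|^2\qquad(f\in V,\ u\in\Omega).
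$$

So the orthogonal projector in $\mathbb C^\Omega$ onto any $W\subset V$ has diagonal entries at most $1/\kappa$. Taking its trace gives $\dim W\le|\operatorname{supp}W|/\kappa$. By Lemma 2, the tangent spaces at $R+1$ generic points of $H$ form a direct sum.

*Step 3: The Gauss map is generically finite.* The fibers of $t\mapsto tV$ on $H$ are cosets of the stabilizer of $V$. The Lie algebra of this stabilizer is $\{v\in V:vV\subset V\}$, with products taken on $\Omega$. We must show that such a $v$ is constant.

Fix $m\in\{1,2\}$ and $c\in D_m$. On $\Omega$, the function $v\cdot\mathbf 1[u_m=c]$ equals an additive function $w=\sum_jw_j$. We claim that $v$ is constant on $\Omega\cap\{u_m=c\}$.

Under (a), choose $c'\ne c$ in the class of $c$. Let $u\in\Omega$ have $u_m=c$, and let $u'$ be obtained by replacing $c$ with $c'$. Then $u'\in\Omega$, and

$$
v(u)=w(u)-w(u')=w_m(c)-w_m(c').
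$$

Under (b), choose any $c'\ne c$. The function $w$ vanishes on $\Omega\cap\{u_m=c'\}$. By the slice version of (4), it vanishes on the whole slice of $D$. Hence every $w_j$ with $j\ne m$ is constant, and the claim follows again.

Thus, on $\Omega$, $v$ is a function of $u_1$ alone and also of $u_2$ alone. All pairs $(u_1,u_2)$ occur, so $v$ is constant.

*Step 4: Recovery of the terms.* Apply Theorem 2 to the closure $Y$ of $H$. This cone contains the restrictions of all Kronecker products, including zero. For generic factors, any competing KTD therefore has, after reordering, terms that agree with the $\underline{\mathbf X}_r$ on $\Omega$.

These values are nonzero. Every digit value occurs in $\Omega$, by injectivity on $V$, so the competing factors have no zero entries. The entrywise ratio of corresponding terms is therefore an alias. ∎

### 5.2. Fixed strides and large factors

**Theorem 4.** Let $M\ge3$ and $\gcd(s_n,J_n^{(1)}J_n^{(2)})=1$ for all $n$. Put

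$$
\eta=\max\{s_n/J_n^{(m)}:\ s_n>1,\ m\le3\}.
$$

If $1\le R\le(1-Ms\eta)\,I/(sd)-d$, then rank $R$ is recoverable, and the aliases are exactly the $s$ plane waves.

*Proof.* The rank condition forces $\eta<1/6$. For $m\le3$, each $K_n^{(m)}$ is invertible modulo $s_n$. So $\varphi_m$ is onto, and its classes have at least two elements. This gives condition (a) and the hypothesis of Lemma 1.

Let $\chi\ne1$, and choose a mode $n$ in which $\chi$ is nontrivial. For $m\le3$, the sum of $\chi\circ\varphi_m$ over $s_n$ consecutive values of the $n$-th coordinate vanishes. Hence $|\mu_m(\chi)|\le\eta$. Every two-element set $A$ omits one of $1,2,3$, so $\delta_2\le s\eta$. Now apply Theorem 3. ∎

**Corollary 2.** Fix $N$, $M\ge2$ and the strides, and let all factors have size $J\times\cdots\times J$. If $M=2$ or $\gcd(J,s)>1$, no rank is recoverable. Otherwise, as $J\to\infty$, all ranks up to $(1-o(1))|\Omega|/d$ are recoverable, and no rank above $|\Omega|/d$ is.

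*Proof.* For $M\ge3$ we have $\eta\to0$, $d^2/I\to0$ and $|\Omega|\sim I/s$. Combine Theorem 1, Theorem 4 and Corollary 1. ∎

For comparison, take $M=3$. A product of three compatible classes is a fully observed subtensor, with about $I/s^3$ entries and $d/s$ parameters per term. Identifying these subtensors separately is therefore limited to about $I/(s^2d)$ terms.

**Example 1.** Consider a $729\times729$ image with six $3\times3$ factors, and keep every second row and column. Here $s=4$, $d=49$ and $|\Omega|=365^2$. For the three nontrivial characters, $|\mu_m|$ equals $1/3$, $1/3$ and $1/9$. Thus $\delta_2=163/6561$ and $\delta_3=55/729$, so condition (b) holds.

By Theorem 3, every rank $R\le2258$ is recoverable. By Corollary 1, no rank $R\ge2719$ is. Merging the factors in pairs and applying Lemma 1 shows that the only aliases are the four sign patterns $(-1)^{b_1i_1+b_2i_2}$.

### 5.3. Large strides and small factors

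We now fix $J\ge2$ and $N\ge1$, and let the number of factors $M$ grow. All factors have size $J\times\cdots\times J$, so the side length is $L=J^M$ and $d=M(J^N-1)+1$. All strides equal $\sigma\ge2$. Call $\sigma$ *good* if every rank

$$
R\le(1-M^{-1/3})\,\frac{(L/\sigma)^N}{d}
$$

is recoverable. When $L/\sigma\to\infty$, this range is asymptotically optimal by Corollary 1.

**Theorem 5.** The following hold for all sufficiently large $M$, with constants depending only on $J$ and $N$.

1. Every $\sigma\le L^{1/9}$ coprime to $J$ is good, and its aliases are the plane waves.
2. For every $S\le L/M^9$, all but $O(S/\sqrt M)$ of the strides $\sigma\le S$ coprime to $J$ are good.
3. If $M$ is even, no rank is recoverable for $\sigma=\sqrt L+1$, although this stride is coprime to $J$.

Part 3 shows that exceptional strides in part 2 do occur. The proof of part 2 uses the $L^1$ form of the large sieve [14], following its application to digit sums by Fouvry and Mauduit [15].

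*Proof.* For a three-element set $A\subset\{1,\dots,M\}$, define

$$
\Phi_A(\theta)=\prod_{m\notin A}\frac1J\sum_{u=0}^{J-1}e(J^{m-1}u\theta),\qquad
\varepsilon(\sigma)=\sum_{|A|=3}\sum_{b=1}^{\sigma-1}|\Phi_A(b/\sigma)|.
$$

*Step 1: Reduction to $\varepsilon(\sigma)$.* Characters factor over the modes, so $\delta_2\le\delta_3\le(1+\varepsilon(\sigma))^N-1$. Suppose that $\varepsilon(\sigma)\le M^{-3/2}$ and $L/\sigma\ge M^9$. Then $M\delta_3=O(M^{-1/2})$ and $d^2/(L/\sigma)^N=O(M^{-7})$. By Theorem 3(b), $\sigma$ is good.

*Step 2: Small denominators.* The complement of $A$ contains $\ell\ge(M-3)/4$ consecutive integers. Their contribution to $\Phi_A$ has the form $J^{-\ell}\sum_{u<J^\ell}e(J^ju\theta)$. If $q>1$ and $\gcd(bJ,q)=1$, the sum at $\theta=b/q$ has modulus at most $q$. Hence

$$
|\Phi_A(b/q)|\le JqL^{-1/4}. \tag{5}
$$

For $\sigma\le L^{1/9}$ coprime to $J$, this gives $\varepsilon(\sigma)\le JM^3L^{-1/36}$, so $\sigma$ is good. To find its aliases, merge the factors into three consecutive groups of side at least $J^{\lfloor M/3\rfloor}\ge\sigma$, and apply Lemma 1. This proves part 1.

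*Step 3: Large denominators.* We can write

$$
\Phi_A(\theta)=\frac{J^3}{L}\sum_{i=0}^{L-1}\mathbf 1[\text{the digits of }i\text{ in positions }A\text{ vanish}]\,e(i\theta).
$$

Digit $m$ vanishes exactly when $i\bmod J^m<J^{m-1}$. This is an interval in $\mathbb Z/J^m\mathbb Z$, so the Fourier coefficients of its indicator have total modulus $O(M)$. Therefore $L\Phi_A$ is a combination of shifted Dirichlet kernels of length $L$, with coefficients of total modulus $O(M^3)$. Each kernel has $L^1$ norm $O(M)$. Together with Bernstein's inequality, this gives

$$
\|\Phi_A\|_1=O(M^4/L),\qquad\|\Phi_A'\|_1\le2\pi L\|\Phi_A\|_1=O(M^4).
$$

For points $\theta_k$ at mutual distance at least $\Delta$ on $\mathbb R/\mathbb Z$, Gallagher's inequality states that $\sum_k|F(\theta_k)|\le\Delta^{-1}\|F\|_1+\|F'\|_1$ for smooth periodic $F$. Reduced fractions with denominators at most $2Q$ are $1/(4Q^2)$ apart. Hence

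$$
\sum_{Q<q\le2Q}\ \sum_{\substack{b\bmod q\\ \gcd(b,q)=1}}|\Phi_A(b/q)|=O\big(M^4(Q^2/L+1)\big). \tag{6}
$$

*Step 4: Averaging over the strides.* A reduced fraction with denominator $q$ occurs in $\varepsilon(\sigma)$ for at most $S/q$ strides $\sigma\le S$. If $\sigma$ is coprime to $J$, then so is $q$. Put $Q_0=L^{1/12}$. Use (5) for $q\le Q_0$, and (6) on dyadic ranges for $Q_0<q\le S$. Summing over the fewer than $M^3$ sets $A$ gives

$$
\sum_{\substack{\sigma\le S\\ \gcd(\sigma,J)=1}}\varepsilon(\sigma)
=O\Big(SM^3Q_0^2L^{-1/4}+SM^7\Big(\frac SL+\frac1{Q_0}\Big)\Big)=O(S/M^2).
$$

By Markov's inequality, $\varepsilon(\sigma)>M^{-3/2}$ for only $O(S/\sqrt M)$ of these strides. Step 1 now proves part 2.

*Step 5: An exceptional stride.* The multiples of $\sqrt L+1$ below $L$ are $k+k\sqrt L$ with $0\le k<\sqrt L$. Thus $u_1=u_{1+M/2}$ on $\Omega$. For every positive function $f$, the product $f(u_1)/f(u_{1+M/2})$ is an alias, so $\mathcal A$ is infinite. ∎

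### 5.4. An algebraic recovery algorithm

The preceding theorems establish uniqueness. At smaller ranks the terms can also be computed directly. As in [7], we first decompose fully observed subtensors. Their scalings are then joined by solving an equation on $G$.

Merge factors $3,\dots,M$ into one, so that there are three factors. Assume that $\varphi_1,\varphi_2,\varphi_3$ are onto, and put $C_m(g)=\varphi_m^{-1}(g)$. Choose representatives $z_m(g)\in C_m(g)$ with $z_m(0)=0$. Let $\mathbf e_n$ be the standard generators of $G$.

**Algorithm 1** (KTD super-resolution).

1. For all $g,g'\in G$, compute the rank-$R$ CPD of the observed subtensor on $C_1(g)\times C_2(g')\times C_3(-g-g')$ by simultaneous diagonalization [16].
2. Match the terms of subtensor $(g,g')$ with those of $(g,0)$ by proportionality of their first factors. Match those of $(g,0)$ with those of $(0,0)$ using the second factors. This gives each term $t$ on all of $\Omega$.
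3. For each term, put $c(g,g')=t(z_1(g),z_2(g'),z_3(-g-g'))$ and
$$
\gamma(g,g')=\frac{c(0,g')\,c(g+g',0)}{c(g',0)\,c(g,g')}.
$$
Choose any $\alpha_1(\mathbf e_n)$ satisfying $\alpha_1(\mathbf e_n)^{s_n}\prod_{k=0}^{s_n-1}\gamma(k\mathbf e_n,\mathbf e_n)=1$. Extend $\alpha_1$ to $G$ by
$$
\alpha_1(0)=1,\qquad\alpha_1(g+g')=\alpha_1(g)\alpha_1(g')\gamma(g,g'). \tag{7}
$$
4. Set $\alpha_2(g)=\alpha_1(g)c(0,g)/c(g,0)$ and $\alpha_3(-g)=c(g,0)/\alpha_1(g)$. Give factor $m$ the value $\alpha_m(g)$ at $z_m(g)$. Obtain its other entries from ratios of values of $t$ within each class.

**Theorem 6.** If $R\le\min_{m,g}|C_m(g)|$ and the original factors are generic, then in exact arithmetic Algorithm 1 returns every term up to a plane wave.

*Proof.* The entries of a factor on one class are distinct monomials in the original parameters. So all three factor matrices of each subtensor generically have full column rank. Its CPD is then unique and is found by simultaneous diagonalization [16]. No two columns of a factor matrix are proportional, so the matching in step 2 is correct.

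For a true term, let $\alpha_m(g)$ be the value of factor $m$ at $z_m(g)$, normalized by $\alpha_1(0)=\alpha_2(0)=1$. Then $c(g,g')=\alpha_1(g)\alpha_2(g')\alpha_3(-g-g')$. Setting $g=0$ or $g'=0$ gives the formulas in step 4, and substituting them back gives (7). Iterating (7) $s_n$ times along $\mathbf e_n$ gives the equation for $\alpha_1(\mathbf e_n)$.

Any choice of roots thus differs from the true values by $\chi(\mathbf e_n)$, for some character $\chi$ of $G$. The true term multiplied by the corresponding plane wave has the same samples and has the chosen values $\alpha_1(\mathbf e_n)$. Steps 3 and 4 determine all its remaining entries, so it is the output. ∎

Apart from rational operations and root extraction, the algorithm needs $s^2$ simultaneous diagonalizations. For positive factors, taking the positive roots in step 3 recovers the tensor itself.

## 6. Conclusion and future works

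Whether the KTD can perform super-resolution depends on the arithmetic of its block sizes. At least three factors are needed, and the sizes of the two finest must be coprime to the stride. In the two regimes studied here, a regular grid then determines asymptotically as many generic terms as the number of samples allows, up to finitely many aliases.

Our results concern exact point samples and generic factors, and do not cover blur or noise. Algorithm 1 does not reach the threshold of Theorem 4, and we know no efficient algorithm for the largest strides in Theorem 5. For those strides we have proved that the alias group is finite, which suffices for positive factors, but not that it consists only of plane waves. The exponent $9$ in Theorem 5 has not been optimized.
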